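# Pairwise Granger Causality Bounds Its Own Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden common cause can make one time series Granger-cause another. We show that a persistent common cause almost never does so in one direction only, and that the Granger causality in the reverse direction bounds the bias of the estimated causal effect. The hidden system may have any size and topology, and its filters may be chosen adversarially. Only one number, the noise variance of the putative cause, must be generic. Outside a set of variances of measure $\delta$, the bias at each lag is at most a constant times the reverse causality raised to the power $c/\log(e/\delta)$. This gives confidence intervals for causal effects under hidden confounding, without instruments or a faithfulness assumption. We prove that certifying an effect of size $a$ at level $\delta$ takes $(1/a)^{\Theta(\log(1/\delta))}$ samples. We also determine what the pairwise algorithm of Kinnear and Mazumdar returns on graphs with hidden nodes, feedback and multiple paths, and find its sharp threshold on random acyclic graphs.

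***Keywords—*** causality graph, Granger causality, hidden confounding, network learning, time series

## 1 Introduction and Review

Granger causality [1] is a statement about prediction, but it is usually computed in order to learn what an intervention would do. The standard objection is that an unobserved process may drive both series.

Kinnear and Mazumdar [2] found a setting in which this objection can be met. They call a graph *strongly causal* if it has at most one directed path between any two nodes, and they recover acyclic graphs of this kind from pairwise tests. Their key step is to discard every pair that is causal in both directions, on the grounds that confounding is bidirectional. That property rests on a no-cancellation hypothesis, their Assumption 1, which they describe as ad hoc. Their theorem requires exact tests, and they ask what can be guaranteed on other graphs. Behind this lies a more basic question: how much confounding can hide behind a relation that looks one-directional?

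The question goes back to Sims [3], who showed that $y$ fails to Granger-cause $x$ exactly when the two-sided regression of $y$ on $x$ puts no weight on future values. Such *lead* coefficients are widely used as a diagnostic for confounding [4]. Existing methods that turn them into a bound on the bias at the *lags* assume a relation between the two [5]. Graphical methods can separate some genuine causes from spurious ones under faithfulness [6, 7, 8], so the qualitative idea is known under that assumption. But faithfulness gives no uniform error control [9], and its quantitative strengthening [10] often fails [11]. Confounded effects can also be identified for generic coefficients when the hidden system is restricted, either in its dimension and noise distribution [12] or through a known lag structure [13].

We prove that the leads control the lags, with no structural restriction on the hidden system. In the spirit of smoothed analysis [14], an adversary chooses everything except one noise variance. Our contributions are as follows.

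* Section 2.4 gives the main inequality (Theorem 1). Its constants depend on the hidden system only through an upper bound on one spectral density and a lower bound on its variation.
* Section 2.5 replaces Assumption 1 of [2] by a mild persistence condition and describes the output of pairwise testing on general graphs (Theorem 2). It also gives a sharp form of the conjecture in [2] that sparse random graphs are nearly strongly causal (Theorem 3).
* Section 3 gives confidence intervals (Theorem 4), together with upper and lower sample size bounds whose exponents match up to a constant (Theorem 5).

Corollaries are proved where they are stated. All other proofs are in the appendix.

## 2 Pairwise Granger Causality and Confounding

### 2.1 Formal Setting

All processes are real, have mean zero, and are jointly wide-sense stationary. We write $z$ for the lag operator, so the filter $G(z)=\sum_\ell g(\ell)z^\ell$ acts by $Gx(t)=\sum_\ell g(\ell)x(t-\ell)$. Filters are functions on the unit circle, which carries normalized arc length, and $\|G\|^2=\sum_\ell |g(\ell)|^2$.

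The projections $P_+$ and $P_-$ keep the terms with $\ell\ge0$ and $\ell<0$ respectively. A filter is *causal* if $P_-G=0$, and *strictly causal* if also $g(0)=0$. Spectral densities are $S_{yx}=\sum_\tau \mathbb E[y(t)x(t-\tau)]z^\tau$ and $S_x=S_{xx}$.

**Definition 1 (Structural Pair).** A structural pair is a system

$$x=H(v+u),\qquad y=Gx+w, \tag{1}$$

where $H$, $1/H$ and $G$ are causal and bounded, $(u,w)$ has a bounded spectral density, and $v$ is white noise of variance $s>0$, uncorrelated with $u$ and $w$ at all lags. When $s$ varies, everything else is held fixed. The pair is *unconfounded* if $S_{wu}=0$.

Here $v$ is the noise belonging to $x$, and the *input* $u$ is what $x$ receives from elsewhere. The filter $G$ is the causal effect, that is, the response of $y$ when $x$ is set externally. The processes $u$ and $w$ may be correlated at any leads and lags. They may come from a nonlinear, non-Gaussian system.

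**Definition 2 (Network).** A network on a finite set $V$ is a system $x_i=\sum_k B_{ik}x_k+v_i$. The filters $B_{ik}$ are strictly causal with absolutely summable coefficients. The $v_i$ are mutually uncorrelated white noises with variances $s_i>0$. A subset of $n$ nodes is observed. We require $\det(I-B(z))\ne0$ for $|z|\le1$, both for the whole network and after deleting any one observed node.

The causality graph $\mathcal G$ has an edge $j\to i$, for $j\ne i$, when $B_{ij}\neq0$. If $\mathcal G$ is a directed acyclic graph (DAG), the determinant equals $\prod_k(1-B_{kk})$, so stability after deletion is automatic.

**Proposition 1.** *Fix distinct observed nodes $j,i$. Put $N=V\setminus\{j\}$, $R=(I-B_{NN})^{-1}$ and $U=B_{jN}R$. Then $(x_j,x_i)$ is a structural pair with $v=v_j$ and*

$$G=G_{ij}:=(RB_{Nj})_i,\qquad u=\sum_{k\ne j}U_kv_k,\qquad w=\sum_{k\ne j}R_{ik}v_k .$$

Thus $S_{wu}$ accounts for feedback from $i$ to $j$ as well as for common causes.

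### 2.2 Pairwise Granger Causality

Let $F_{y\to x}$ be Geweke's measure [15]. It is the logarithm of the ratio between the mean squared errors of linear prediction of $x(t)$ from its own past and from the past of both series. We write $y\overset{\rm PW}{\to}x$ when $F_{y\to x}>0$.

The regression of $y$ on the whole trajectory of $x$ is the filter $K_s=S_{yx}/S_x=\sum_\ell k_s(\ell)z^\ell$. Put $\varphi=S_u$ and $f=S_{wu}/H$. Equation (1) gives

$$K_s=G+D_s,\qquad D_s=\frac{f}{s+\varphi}. \tag{2}$$

The filter $D_s$ is the confounding bias. Since $G$ is causal, the size of its leads is observable:

$$\Lambda(s):=\|P_-K_s\|=\|P_-D_s\| .$$

The following facts are essentially classical [3, 15].

**Proposition 2.**

*(a) $F_{y\to x}=0$ if and only if $\Lambda(s)=0$.*

*(b) $\Lambda(s)^2\le (\sup S_y/\inf S_x)\,F_{y\to x}$.*

*(c) If $K_s$ is strictly causal and nonzero, then $x\overset{\rm PW}{\to}y$.*

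### 2.3 Persistent Inputs

Two examples show which hypotheses cannot be dropped.

**Example 1.** Let $u$ be white with unit variance, and take $H=1$, $G=0$ and $w=zu$. Then $K_s=z/(s+1)$. For every $s$ there is one-way Granger causality from $x$ to $y$, although $x$ has no effect on $y$.

**Definition 3 (Persistent Input).** The input is *persistent* if $\varphi$ is not constant. It is *$(M,\gamma)$-persistent* if

$$\varphi\le M\qquad\text{and}\qquad \operatorname{Var}(\varphi)=\sum_{\tau\neq0}\big(\mathbb E[u(t)u(t-\tau)]\big)^2\ge\gamma^2>0 .$$

One nonzero autocorrelation is enough. This differs from persistence in [2], which asks for infinite impulse responses. It can sometimes be checked from $x$ alone: if $1/H$ is a polynomial of degree at most $p$ and $x$ is not an AR($p$) process, then the input is persistent.

**Example 2.** Let $e,e',v$ be independent Gaussian white noises, the first two of unit variance. For a real polynomial $Q$, consider the fork with hidden source $e$:

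$$x=v+2(z+z^2)e,\qquad y=z^2Q(z)e+e'. \tag{3}$$

Here $G=0$ and $\varphi=4|1+z|^2$. Let $r=r_s\in(0,1)$ solve $r+1/r=2+s/4$. Then $S_x=(4/r)|1+rz|^2$ and $S_{yx}=2(1+z)Q$, so

$$K_s=\frac{r\,z(1+z)Q(z)}{2(1+rz)(z+r)} . \tag{4}$$

If $Q(-r_s)=0$, this filter is strictly causal and $k_s(1)=Q(0)/2$. Hence $Q=1+2z$ and $s=2$ give spurious one-way causality with a persistent input.

Filtering both series by $1/(1-z/2)$ preserves their Granger relations and makes both responses to $e$ infinite. So, contrary to a remark in [2], persistence in their sense and a single confounder do not force bidirectional causality.

### 2.4 Bounding the Confounding

Our main result says that the coincidence in Example 2 is rare, even in approximate form. We take $s\in[2,3]$. Rescaling $v$, $u$ and $H$ covers any interval $[\sigma,3\sigma/2]$.

**Theorem 1 (Leads Control Lags).** *Consider a structural pair with $(M,\gamma)$-persistent input, and let $\delta\in(0,1)$. Put*

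$$\beta=\frac{\gamma^2}{4(M+3)^4},\qquad c_0=\frac{\beta^3}{27},\qquad \theta=\frac{c_0}{\log(e/\delta)} .$$

*There is a set $E\subset[2,3]$ of measure at most $\delta$ such that, for all $s\in[2,3]\setminus E$ and all $\ell\ge0$,*

$$|k_s(\ell)-g(\ell)|\le 6\cdot2^\ell\,\|D_s\|^{1-\theta}\,\Lambda(s)^\theta . \tag{5}$$

Any crude bound on $\|D_s\|$, such as $\|K_s\|+\|G\|$, can be used on the right. By Proposition 2(b), the bias at lag $\ell$ is then at most a constant times $2^\ell F_{y\to x}^{\theta/2}$. The inequality applies when a true effect and confounding are both present.

The proof has three steps. First, if the leads are small for a set of variances, they stay small after the bias is multiplied by a low-degree polynomial in $1/(s+\varphi)$. Second, because $\varphi$ varies, two such polynomials split the bias into nearly causal pieces, each nearly zero on a set of frequencies of positive measure. Third, a causal filter that is nearly zero on such a set has small initial coefficients.

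**Corollary 1.** *If the input is persistent and the pair is confounded, then $y\overset{\rm PW}{\to}x$ for all $s>0$ outside a countable set.*

*Proof.* The map $s\mapsto P_-D_s$ is analytic on $\operatorname{Re}s>0$. If it has uncountably many zeros, it vanishes identically. Theorem 1 then gives $D_s=0$ for some $s$, so $f=0$, a contradiction. Apply Proposition 2(a). ∎

The bound becomes linear if the confounding does not act mainly through long delays.

**Corollary 2.** *In Theorem 1, let $s\in[2,3]\setminus E$. Suppose that the coefficients with $\ell\le L$, where $L\ge0$, carry at least half of $\|D_s\|^2$. Then*

$$\|K_s-G\|\le (e/\delta)^{(L+3)/c_0}\,\Lambda(s).$$

*Proof.* Assume $D_s\ne0$ and put $\varepsilon=\Lambda(s)/\|D_s\|\le1$. By (5),

$$\tfrac12\le\varepsilon^2+36\,\varepsilon^{2\theta}\sum_{\ell=0}^L4^\ell\le49\cdot4^L\varepsilon^{2\theta}.$$

Hence $1/\varepsilon\le(10\cdot2^L)^{1/\theta}\le e^{(L+3)/\theta}$. ∎

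**Remark 1 (Controls).** Suppose further observed series are uncorrelated with $v$ and do not change with $s$. Projecting their trajectories out of $x$ and $y$ leaves a structural pair with the same $H$, $G$ and $v$. If its input is still persistent, Theorem 1 bounds the confounding that the controls failed to remove.

### 2.5 Recovering $\mathcal G$ via Pairwise Tests

Call a network *persistent* if, for each observed $j$, the filters $U_k$ of Proposition 1 either all vanish or include one whose modulus is not constant.

**Example 3.** Every stable VAR($p$) model on a DAG, in which each $B_{kk}$ has degree exactly $p$, is persistent. If $j$ has no parents, then $U=0$. Otherwise its last parent $k$ in a topological order has $U_k=B_{jk}/(1-B_{kk})$. The trigonometric polynomials $|B_{jk}|^2$ and $|1-B_{kk}|^2$ have degrees at most $p-1$ and exactly $p$, so they are not proportional.

Let $W$ be the set of observed pairs $(j,i)$ with pairwise causality from $x_j$ to $x_i$ but not in reverse. When $W$ is a strict partial order, Algorithm 1 of [2], called PWGC, returns its transitive reduction. This consists of the pairs $(j,i)\in W$ for which no $m$ has $(j,m),(m,i)\in W$.

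A node $k\neq j$ is a *back door* for $(j,i)$ if it has a directed path to $j$ and a directed path to $i$ that avoids $j$. We allow $k=i$.

**Theorem 2 (Pairwise Recovery).** *Fix the filters of a persistent network. For Lebesgue-almost every vector of noise variances, the following hold for all distinct observed $j,i$.*

*(a) $F_{x_i\to x_j}=0$ if and only if the pair $(x_j,x_i)$ is unconfounded. This happens if and only if $R_{ik}U_k=0$ for every $k\ne j$, and in particular if there is no back door.*

*(b) $(j,i)\in W$ if and only if the pair is unconfounded and $G_{ij}\neq0$. In that case $j$ is an ancestor of $i$, and the regression filter equals $G_{ij}$. The relation $W$ is a strict partial order.*

*(c) If $\mathcal G$ is a strongly causal DAG, PWGC returns $(j,i)$ exactly when $\mathcal G$ has a path from $j$ to $i$ with no observed interior node.*

So PWGC never reports a cause that is not an ancestor, whatever the topology. Strong causality is used only to ensure that the report is complete. Our next result measures what is lost on the random graphs simulated in [2].

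**Theorem 3 (Random DAGs).** *On $\{1,\dots,n\}$, include each edge $j\to i$ with $j<i$ independently with probability $q$, and observe every node. Given the graph, let the noise variances and the coefficients on its edges and loops have a joint density, supported on stable VAR($p$) models.*

*(a) The expected number of nodes whose parent set PWGC gets wrong is at most $e^{2qn}/4$.*

*(b) If $q=\alpha\log n/n$ with $\alpha>0$ fixed, the fraction of true edges that PWGC returns converges in probability to*

$$\begin{cases}1,&\alpha\le\frac12,\\[2pt] 1-\frac12(2-1/\alpha)^2,&\frac12\le\alpha\le1,\\[2pt] 1/(2\alpha^2),&\alpha\ge1.\end{cases}$$

For $q=2/n$, PWGC with exact tests is therefore wrong at fewer than 14 nodes on average, however large $n$ is.

## 3 Finite Samples

For $M\ge1$, let $\mathcal C(M,\gamma)$ be the class of Gaussian structural pairs that satisfy the following conditions for every $s\in[2,3]$.

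1. The input is $(M,\gamma)$-persistent, or the pair is unconfounded.
2. $\|G\|\le M$ and $S_x\ge1/M$.
3. Each autocovariance and cross-covariance sequence $\rho$ of $(x,y)$ has $\sum_\tau(1+|\tau|)|\rho(\tau)|\le M$.

We observe $T$ consecutive values of $(x,y)$. Given a tolerance $\varepsilon$, form $\hat S_x$ and $\hat S_{yx}$ from the unbiased sample covariances with $|\tau|\le\lceil4M^4/\varepsilon\rceil$. Then put

$$\hat K=\hat S_{yx}/\max(\hat S_x,1/M),\qquad \hat\Lambda=\|P_-\hat K\|.$$

With $\theta$ as in Theorem 1, our interval for $g(\ell)$ is

$$\hat k(\ell)\pm\Big(\varepsilon+12M^2\,2^\ell(\hat\Lambda+\varepsilon)^\theta\Big). \tag{6}$$

**Theorem 4 (Confidence Intervals).** *Let $\varepsilon,\eta\in(0,\frac12]$ and $T\ge C_M\varepsilon^{-4}\log(1/(\varepsilon\eta))$, where $C_M$ depends only on $M$. For every pair in $\mathcal C(M,\gamma)$ and every $s\in[2,3]$, we have $\|\hat K-K_s\|\le\varepsilon$ with probability at least $1-\eta$. On this event:*

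*(a) the intervals (6) contain $g(\ell)$ for all $\ell\ge0$, unless $s$ lies in a nonrandom set of measure at most $\delta$;*

*(b) if the pair is unconfounded, their half-widths are at most $25M^22^\ell\varepsilon^\theta$.*

If $s$ is uniform on $[2,3]$, the simultaneous coverage is thus at least $1-\delta-\eta$, uniformly over the class.

The exponent in the width depends on the confidence level, and no method can avoid this. Let $T^*(a,\delta)$ be the least $T$ for which some test has both of the following properties on $\mathcal C(M,\gamma)$.

* For every pair with $G=0$, and $s$ uniform on $[2,3]$, it declares an effect with probability at most $\delta$.
* For every unconfounded pair with $|g(1)|\ge a$, and every $s\in[2,3]$, it declares an effect with probability at least $1/2$.

**Theorem 5 (Sample Complexity).** *Let $M$ exceed a suitable absolute constant, and let $0<\gamma\le1$. There are an absolute constant $c>0$ and a constant $C=C(M,\gamma)$ such that, for $0<a\le1/24$ and $0<\delta\le1/4$,*

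$$(1/a)^{c\log(1/\delta)}\le T^*(a,\delta)\le(1/a)^{C\log(1/\delta)} .$$

In particular, the order $1/\log(1/\delta)$ of the exponent in Theorem 1 cannot be improved.

For a network, fix $a\in(0,1)$ and a horizon $L$. Report $(j,i)$ if, for some $0\le\ell\le L$, the interval (6) excludes zero and $|\hat k(\ell)|\ge a/2$.

**Corollary 3 (Error Rate on General Graphs).** *Consider a Gaussian network whose variances are independent and uniform on $[2,3]$. Suppose that, for all values of these variances, every observed pair lies in $\mathcal C(M,\gamma)$ and the observed spectral matrix $S$ has operator norm at most $M$. With a suitable $\varepsilon$ and $T\ge C(M,\gamma,a,L,\delta)\log n$:*

*(a) with probability at least $1-1/n$, every unconfounded pair with $\max_{\ell\le L}|g(\ell)|\ge a$ is reported;*

*(b) the expected number of reported pairs with $G_{ij}=0$ is at most $16M^2\delta n/a^2+1/n$.*

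*Proof.* Take $\eta=n^{-3}$, and choose $\varepsilon\le a/4$ with $25M^22^L\varepsilon^\theta<a/2$. Theorem 4(b) and a union bound give (a). The expected number of pairs with $\|\hat K-K\|>\varepsilon$ is at most $1/n$.

Now fix $j$ and all variances except $s_j$. Any other false report $(j,i)$ requires that $s_j$ be exceptional for this pair and that $\|K_{s_j}\|\ge a/4$. When $G_{ij}=0$, (2) shows that $\|K_s\|$ is nonincreasing in $s$, so $\|K_2\|\ge a/4$. At $s_j=2$,

$$\sum_i|S_{ij}/S_{jj}|^2=(S^2)_{jj}/S_{jj}^2\le M/S_{jj}\le M^2 .$$

Hence at most $16M^2/a^2$ nodes $i$ qualify. For each of them, $s_j$ is exceptional with probability at most $\delta$. Sum over $j$. ∎

## 4 Conclusion

We have shown that the test in the reverse direction measures how far a pairwise Granger analysis can be trusted. When the reverse causality is small, the regression is close to the causal effect at short lags, for most values of one noise variance. This holds whatever the topology of the hidden system.

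The result has limits. It gives no useful bound when the reverse causality is large. The constant $c_0$ is far too small for numerical use, and we have not determined its best value. Example 2 shows that the exceptional variances cannot be removed. It remains open whether an analogue of (5) holds for transfer entropy when the observed mechanisms are nonlinear.

## Appendix A Overview

Section B.1 proves the propositions and two lemmas, Section B.2 proves Theorem 1, and the remaining sections prove Theorems 2–5. Propagating smallness by interpolation, and the two-constants argument in Lemma 2, are classical techniques of complex analysis. We use the following standard facts.

* A causal square-summable filter $h$ extends analytically to the unit disc. There it satisfies $\log|h(\zeta)|\le\int\log|h|\,d\mathsf P_\zeta$, where $\mathsf P_\zeta$ is the Poisson measure. If $h\ne0$, then $\log|h|$ is integrable on the circle [16].
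* A scalar process with spectral density $S$ has one-step prediction error $\exp\int\log S$. If $S$ is bounded above and away from zero, the process equals $\Theta e$, where $e$ is its normalized innovation and $\Theta,1/\Theta$ are causal and bounded [17].
* Each tail of a binomial variable with $m$ trials, at distance $m\beta$ from its mean, has probability at most $e^{-2m\beta^2}$ [18].
* For independent standard normal $Z_k$ and $a_k\ge0$, the bound $|\sum a_k(Z_k^2-1)|\le2\|a\|_2\sqrt\lambda+2\|a\|_\infty\lambda$ holds with probability at least $1-2e^{-\lambda}$ [19].

## Appendix B Proofs

### B.1 Preparatory Results

*Proof of Proposition 1.* Stability after deleting $j$ makes $R$ causal and bounded. The equations indexed by $N$ give $x_N=RB_{Nj}x_j+Rv_N$. Substituting into the equation for $x_j$ gives

$$(1-B_{jj}-B_{jN}RB_{Nj})\,x_j=v_j+Uv_N .$$

The filter on the left is $\det(I-B)/\det(I-B_{NN})$. Therefore it and its reciprocal $H$ are causal and bounded. Both $u$ and $w$ are built from $v_N$ alone. ∎

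*Proof of Proposition 2.* Write $x=\Theta e$ as in Appendix A. The coefficients of $K_s\Theta$ are $b(\ell)=\mathbb E[y(t)e(t-\ell)]$. Let $\hat e$ be the projection of $e(t)$ onto the joint strict past of $x$ and $y$. Then

$$e^{-F_{y\to x}}=1-\mathbb E\hat e^2 .$$

If $\Lambda=0$, then $K_s\Theta$ is causal. So $e(t)$ is orthogonal to the joint past, and $F_{y\to x}=0$.

In general, put $\lambda=\|P_-(K_s\Theta)\|$ and $Y=\sum_{m\ge1}b(-m)y(t-m)$. We have $\mathbb E[e(t)Y]=\lambda^2$ and $\mathbb EY^2\le\lambda^2\sup S_y$. Hence

$$\lambda^2\le\sup S_y\cdot\mathbb E\hat e^2\le\sup S_y\cdot F_{y\to x}.$$

The filter $P_+(K_s\Theta)/\Theta$ is causal, so $\Lambda^2\le\|P_-(K_s\Theta)/\Theta\|^2\le\lambda^2/\inf S_x$. This proves (b) and completes (a).

For (c), the residual $y-K_sx$ is uncorrelated with $x$. Since $K_s$ is strictly causal, the error in predicting $y(t)$ from both pasts is the prediction error of this residual, namely $\exp\int\log(S_y-|K_s|^2S_x)$. Now $K_s\neq0$ almost everywhere, and $S_y\ge|K_s|^2S_x$ has an integrable logarithm. So this error is strictly less than $\exp\int\log S_y$. ∎

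**Lemma 1 (Interpolation in the Variance).** *Fix $s_0\in[2,3]$. Put $D=D_{s_0}$ and $\chi=1/(s_0+\varphi)$, and suppose $\|D\|=1$. Suppose also that $\|P_-D_s\|\le\varepsilon\le1$ on a closed set $J\subset[2,3]$ of measure at least $\delta$. Then, for all $k\ge0$,*

$$\|P_-(\chi^kD)\|\le2^k\cdot4\varepsilon^{\theta_1},\qquad \theta_1=\frac1{9\log(e/\delta)} .$$

*Proof.* Assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit. For $m\ge1$, choose $s_1<\dots<s_m$ in $J$ with successive gaps at least $\delta/m$. The greedy choice succeeds, because fewer than $m$ intervals of length $\delta/m$ cannot cover $J$.

Let $L_1,\dots,L_m$ be the Lagrange polynomials of these points. For each number $\varphi\ge0$,

$$\frac1{s+\varphi}\Big(1-\prod_{l=1}^m\frac{s_l-s}{s_l+\varphi}\Big)=\sum_{l=1}^m\frac{L_l(s)}{s_l+\varphi}, \tag{7}$$

since both sides are polynomials in $s$ of degree less than $m$ that agree at every $s_l$.

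Let $s$ be complex with $|s-s_0|\le\frac12$. Then $|s_l-s|\le\frac32$, so the product in (7) has modulus at most $(3/4)^m$. Also $|s+\varphi|\ge\frac34(s_0+\varphi)$, so $\|D_s\|\le\frac43$. The spacing of the points gives

$$\sum_l|L_l(s)|\le\Big(\frac{3m}{2\delta}\Big)^{m-1}\sum_l\frac1{(l-1)!\,(m-l)!}=\frac{(3m/\delta)^{m-1}}{(m-1)!}\le\Big(\frac{3e}\delta\Big)^m .$$

Multiply (7) by $f$ and apply $P_-$ to obtain

$$\|P_-D_s\|\le\varepsilon(3e/\delta)^m+\tfrac43(3/4)^m .$$

This also holds for $m=0$. Take $m=\lfloor\log(1/\varepsilon)/\log(4e/\delta)\rfloor$. The right side is then at most $\frac73(3/4)^m\le4\varepsilon^{\theta_1}$, because $\log(4/3)/\log(4e/\delta)\ge\theta_1$.

Finally, $D_s=\sum_k(s_0-s)^k\chi^kD$. Cauchy's estimate on the circle $|s-s_0|=\frac12$ gives the claim. ∎

**Lemma 2 (Splitting).** *Let $\chi$ be a measurable function from the circle to $[0,1]$ with $\operatorname{Var}(\chi)\ge4\beta>0$. Let $D=\sum_\ell d(\ell)z^\ell$ satisfy $\|D\|\le1$ and $\|P_-(\chi^kD)\|\le2^k\eta$ for all $k\ge0$. Then*

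$$|d(\ell)|\le5.5\cdot2^\ell\,\eta^{\beta^3/3}\qquad(\ell\ge0).$$

*Proof.* Note that $\beta\le1/16$. The claim is trivial for $\eta\ge1$ and follows by a limit for $\eta=0$, so assume $0<\eta<1$.

*Two sets of frequencies.* Let $\mu=\int\chi$. Since $|\chi-\mu|\le1$, we have $\int|\chi-\mu|\ge4\beta$. The positive and negative parts of $\chi-\mu$ thus each have integral at least $2\beta$. It follows that both

$$A_1=\{\chi\le\mu-\beta\}\qquad\text{and}\qquad A_2=\{\chi\ge\mu+\beta\}$$

have measure at least $\beta$.

*Two causal pieces.* Let $m=\lfloor\frac12\log(1/\eta)\rfloor$ and define

$$p_1(t)=\sum_{k\ge m\mu}\binom mk t^k(1-t)^{m-k},\qquad p_2(t)=\sum_{k<m\mu}\binom mk t^k(1-t)^{m-k}.$$

These polynomials are nonnegative on $[0,1]$ and sum to one. By the binomial tail bound, $p_r(\chi)\le e^{-2m\beta^2}$ on $A_r$, for $r=1,2$. Expanding $(1-\chi)^{m-k}$ and using the hypothesis gives

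$$\|P_-(p_r(\chi)D)\|\le\eta\sum_k\binom mk2^k3^{m-k}=5^m\eta\le(5e^{-2})^m\le e^{-2m\beta^2}.$$

Put $h_r=P_+(p_r(\chi)D)$. Then $h_1+h_2=P_+D$ and $\|h_r\|\le1$. Moreover,

$$\|h_r\mathbf 1_{A_r}\|\le2e^{-2m\beta^2}\le\kappa:=3\eta^{\beta^2}.$$

*Each piece is small in the disc.* Let $|\zeta|\le\frac12$, so that the density of $\mathsf P_\zeta$ lies in $[\frac13,3]$. Suppose first that $\kappa\le1$. Let $\omega$ equal $\kappa^{-2}$ on $A_r$ and $1$ elsewhere. By the first fact in Appendix A and Jensen's inequality,

$$\log|h_r(\zeta)|^2+\mathsf P_\zeta(A_r)\log\kappa^{-2}\le\int\log(\omega|h_r|^2)\,d\mathsf P_\zeta\le\log\int\omega|h_r|^2\,d\mathsf P_\zeta\le\log6 .$$

As $\mathsf P_\zeta(A_r)\ge\beta/3$, we obtain $|h_r(\zeta)|\le\sqrt6\,\kappa^{\beta/3}$. This also holds for $\kappa>1$, since $|h_r(\zeta)|^2\le3$ in every case.

Cauchy's estimate for $h_1+h_2$ on $|\zeta|=\frac12$ now gives

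$$|d(\ell)|\le2^\ell\cdot2\sqrt6\cdot3^{\beta/3}\eta^{\beta^3/3}\le5.5\cdot2^\ell\eta^{\beta^3/3}. \qquad ∎$$

### B.2 The Main Theorem

*Proof of Theorem 1.* For $s_0\in[2,3]$, let

$$J(s_0)=\{s\in[2,3]:\Lambda(s)\le\Lambda(s_0)\}.$$

This set is closed because $\Lambda$ is continuous. Let $E$ be the set of $s_0$ for which $J(s_0)$ has measure less than $\delta$. Any random variable $Z$ with distribution function $\Phi$ satisfies $\mathbb P(\Phi(Z)<\delta)\le\delta$. Taking $Z=\Lambda(s_0)$ with $s_0$ uniform shows that $E$ has measure at most $\delta$.

Fix $s_0\notin E$. If $f=0$, there is nothing to prove. Otherwise, (5) is homogeneous in $f$ and the set $E$ is unchanged by scaling $f$, so we may assume $\|D_{s_0}\|=1$. Lemma 1 applies with $J=J(s_0)$ and $\varepsilon=\Lambda(s_0)\le1$.

For any two points $z,z'$ of the circle,

$$|\chi(z)-\chi(z')|\ge\frac{|\varphi(z)-\varphi(z')|}{(M+3)^2}.$$

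Squaring and integrating gives $\operatorname{Var}(\chi)\ge\gamma^2/(M+3)^4=4\beta$. Lemma 2, with $\eta=4\varepsilon^{\theta_1}$, yields

$$|k_{s_0}(\ell)-g(\ell)|\le5.5\cdot4^{\beta^3/3}\,2^\ell\,\varepsilon^{\theta_1\beta^3/3}\le6\cdot2^\ell\varepsilon^\theta . \qquad ∎$$

### B.3 Pairwise Recovery

*Proof of Theorem 2.* (a) By Proposition 1,

$$\varphi=\sum_{k\ne j}s_k|U_k|^2,\qquad S_{wu}=\sum_{k\ne j}s_kR_{ik}\overline{U_k}.$$

If every product $R_{ik}U_k$ vanishes, the pair is unconfounded. Then $K=G_{ij}$ is causal, and there is no reverse causality.

Suppose instead that some product is nonzero. By persistence, some $|U_k|$ is not constant. Each of the conditions "$S_{wu}=0$" and "$\varphi$ is constant" then confines $(s_k)_{k\ne j}$ to a proper linear subspace. Off these subspaces, Corollary 1 gives reverse causality for all but countably many $s_j$. Apply Fubini's theorem and take a union over the finitely many pairs.

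Finally, expand $R=\sum_mB_{NN}^m$ as a formal power series. This shows that $R_{ik}\neq0$ requires a path from $k$ to $i$ avoiding $j$, and that $U_k\ne0$ requires a path from $k$ to $j$.

(b) Consider an unconfounded pair. If $G_{ij}=0$, the two series are uncorrelated. If $G_{ij}\ne0$, then $x_j\overset{\rm PW}{\to}x_i$ by Proposition 2(c), since $G_{ij}$ is strictly causal. The expansion of $R$ also shows that $G_{ij}\ne0$ requires a path from $j$ to $i$.

For the order property, let $A=(I-B)^{-1}$. Then $A_{jj}=H$ and $A_{ij}=G_{ij}H$. For $k\neq j$,

$$A_{jk}=HU_k,\qquad A_{ik}=G_{ij}A_{jk}+R_{ik}.$$

A product of analytic functions vanishes identically only if a factor does. Hence $(j,i)\in W$ exactly when, on the support of row $j$ of $A$, row $i$ is row $j$ times a nonzero function. That function must be $G_{ij}$. This relation is transitive. It cannot hold in both directions, because $G_{ij}G_{ji}=1$ fails at $z=0$.

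(c) Let $j$ be an ancestor of $i$. A back door would have two paths to $i$, one through $j$ and one avoiding it, so there is none. The filter $G_{ij}$ is the product of $B_{ba}/(1-B_{bb})$ over the edges $a\to b$ of the unique path, so it is nonzero. Thus $W$ is the ancestor relation on the observed nodes. By uniqueness of paths, a node lies between $j$ and $i$ in this order exactly when it lies on their path. ∎

*Proof of Theorem 3.* By Example 3, the conclusions of Theorem 2 hold almost surely.

(a) If $i$ and its ancestors induce a strongly causal graph, Theorem 2(b) and (c) show that the parents of $i$ are recovered. Otherwise there are nodes $k<m$ joined by two internally disjoint paths, together with a possibly trivial path from $m$ to $i$. These three paths use disjoint edges.

The expected number of paths from $k$ to $m$ is $q(1+q)^{m-k-1}$. The expected number of paths starting at $m$ is $(1+q)^{n-m}$. So the expected number of these configurations, over all $i$, is at most

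$$\sum_{k<m}\tfrac12q^2(1+q)^{2(m-k-1)}(1+q)^{n-m}\le\frac q4\sum_{m\le n}(1+q)^{n+m-2}\le\frac{e^{2qn}}4 .$$

(b) Whenever a relevant path exists, some Taylor coefficient of $R_{ik}$, $U_k$ or $G_{ij}$ is a nonzero polynomial in the model coefficients. So, almost surely, $W$ consists of the ancestor pairs with no back door.

An edge $j\to i$ that belongs to $W$ survives the transitive reduction. Indeed, if $(j,m)\in W$ with $m\ne i$, then $j$ is a back door for $(m,i)$. Hence an edge is returned exactly when it has no back door. The existence of a back door is independent of the presence of the edge itself.

Let $j/n\to a$ and $i/n\to b$, where $0<a<b<1$. The two paths from the largest back door share only their first node. So a back door exists with probability at most

$$\sum_{k\ge1}q^2(1+q)^{i+j-2k}\le q\,n^{\alpha(a+b)+o(1)} .$$

This tends to zero if $\alpha(a+b)<1$.

Now suppose $\alpha(a+b)>1$. Reveal the outgoing edges of the nodes in decreasing order. Track the set of nodes that reach $j$, and the set that reach $i$ while avoiding $j$. Until these sets meet, each node below $j$ joins them independently, and it joins a set of size $m$ with probability $1-(1-q)^m$. Their sizes can thus be coupled with two independent growth chains, and a back door exists if both chains jump at the same node.

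The waiting time at size $m$ is geometric, with mean at most $1+1/(mq)$ and variance at most $1/(mq)^2$. The time to reach size $N$ therefore has mean at most $N+(1+\log N)/q$ and variance at most $2/q^2=o(n^2)$.

Choose positive $a'<\min(1,\alpha a)$ and $b'<\min(1,\alpha b)$ with $a'+b'>1$. By Chebyshev's inequality, with probability tending to one, the chains reach sizes $n^{a'}$ and $n^{b'}$ while a positive fraction of the nodes remains. Each remaining node produces a joint jump with conditional probability at least $q^2n^{a'+b'}/4$, for large $n$. Since $q^2n^{1+a'+b'}\to\infty$, a back door exists with probability tending to one.

By bounded convergence and Markov's inequality, all but a vanishing fraction of the edges are returned exactly when $\alpha(i+j)<n$. The edge counts concentrate. The limit is therefore $\mathbb P(Z_1+Z_2<1/\alpha)$ for independent uniform $Z_1,Z_2$ on $[0,1]$, which is the stated function. ∎

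### B.4 Finite Sample Bounds

*Proof of Theorem 4.* By polarization, a sample covariance at lag $\tau$ is a quarter of the difference of two sample second moments. For a cross-covariance, these belong to $y(t)\pm x(t-\tau)$, and autocovariances are similar. Each such process is Gaussian with spectral density at most $4M$.

Its sample second moment over $T'=T-|\tau|$ terms is a sum of $T'$ independent squared normals, with weights at most $4M/T'$. The last fact in Appendix A bounds the error of the sample covariance by a constant times $M\sqrt{\lambda/T}$, with probability at least $1-4e^{-\lambda}$. This is valid for $|\tau|\le T/2$ and $\lambda\le T$.

Let $m=\lceil4M^4/\varepsilon\rceil$. Truncation at lag $m$ changes each spectral density by at most $M/m\le\varepsilon/(4M^3)$. Take a union bound over the $O(m)$ retained covariances. For large enough $C_M$, both spectral estimates then have uniform error at most $\varepsilon/(2M^3)$, with probability at least $1-\eta$. On this event,

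$$|\hat K-K_s|\le M|\hat S_{yx}-S_{yx}|+M^3|\hat S_x-S_x|\le\varepsilon .$$

Consequently $|\hat k(\ell)-k_s(\ell)|\le\varepsilon$ and $|\hat\Lambda-\Lambda|\le\varepsilon$. Also $\|D_s\|\le M^2+M\le2M^2$. Theorem 1 now gives (a) for persistent inputs.

For an unconfounded pair, $D_s=0$, so (a) is immediate. In that case $\hat\Lambda\le\varepsilon$, which gives (b). ∎

*Proof of Theorem 5.* For the upper bound, use Theorem 4 with $\delta/2$ in place of $\delta$, with $\eta=\delta/2$, and with $\varepsilon=(a/(52M^2))^{1/\theta}$. Declare an effect when the interval for $g(1)$ excludes zero. Part (a) gives the required level. Part (b) gives the required power, since $\varepsilon+50M^2\varepsilon^\theta<a$. The sample size satisfies $\log T\le C\log(1/a)\log(1/\delta)$.

For the lower bound, put

$$m=\lfloor\log_6(1/(4a))\rfloor\ge1,\qquad Q(z)=\Big(\frac{1+2z}6\Big)^m .$$

Our null model is the fork (3), which has $G=0$. We have $r_2=\frac12$ and $-\frac1{12}\le dr_s/ds<0$ on $[2,3]$. Hence, for $s\in[2,2+4\delta]$,

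$$0\le\Delta_s:=Q(-r_s)\le(\delta/9)^m .$$

*A nearby unconfounded law.* Fix such an $s$, and replace $Q$ by $Q-\Delta_s$ in (3). By (4), the new regression filter $K'$ is strictly causal, and

$$k'(1)=\tfrac12(6^{-m}-\Delta_s)\ge\tfrac146^{-m}\ge a .$$

The law of this modified fork is also the law of an unconfounded pair at variance $s$. To construct that pair, keep $H$ and $u$, set $G=K'$, and take $w$ to be an independent Gaussian process with spectral density $S_y-|K'|^2S_x$. Here $S_y$ belongs to the modified fork.

*Both pairs belong to $\mathcal C(M,\gamma)$.* Their input has $\varphi\le16$ and $\operatorname{Var}(\varphi)=32$, and $S_x\ge2$. The norm $\sum_\tau(1+|\tau|)|\rho(\tau)|$ is submultiplicative under convolution. It is bounded by an absolute constant for $Q$ and for $Q-\Delta_s$, since $Q$ has degree $m$ and nonnegative coefficients summing to $2^{-m}$. It is also bounded for $1/(s+\varphi)$, since $r_s\le\frac12$. The filter $K'$, and all the spectral densities at every variance in $[2,3]$, are bounded sums of products of these functions, their conjugates and Laurent polynomials of bounded degree and coefficients. So conditions 1–3 hold when $M$ is large enough.

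*The laws are close.* Condition on $e$ and $v$. The two forks then have the same $x$, while $y(t)$ is shifted by $\Delta_se(t-2)$ against independent unit Gaussian noise. By data processing, the Kullback–Leibler divergence between their laws on $T$ samples is at most $T\Delta_s^2/2$. If $T\le\delta^{-2m}$, Pinsker's inequality bounds the total variation distance by $\frac12\sqrt T\,\Delta_s\le\frac1{18}$.

A test with the required power therefore declares an effect in the null model with probability at least $\frac49$, for each $s\in[2,2+4\delta]$. Its level is at least $16\delta/9>\delta$, a contradiction. Hence $T^*>\delta^{-2m}$. Since $m$ is at least an absolute constant times $\log(1/a)$, the lower bound follows. ∎
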